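# THE EASIEST DENSITIES FOR BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

> The large sample difficulty of choosing the bandwidth of a kernel density estimator is measured by the information bound $B(f)$ of Fan and Marron, which depends only on the shape of the density $f$. This paper asks which shapes make the bound smallest. Over densities on the line with four continuous, bounded and integrable derivatives and at most $m$ modes, the infimum of $B(f)$ is positive for each $m$, and is asymptotic to $(2/5)^{3/2}\pi/m$ as $m\to\infty$. Thus there is no easiest density, and a very easy one must have many modes. Every sequence attaining the constant approaches, in $L_1$, a comb of biweight bumps whose masses follow a squared sine. Under corresponding smoothness assumptions, the bounds for estimating density derivatives of any order behave in the same way, with Bernoulli polynomials in place of the biweight.

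*AMS subject classifications.* Primary 62G07; secondary 62G20, 26D10, 41A15.

*Key words and phrases.* Bandwidth selection, Bernoulli monospline, information bound, kernel density estimator, number of modes.

## 1. Introduction.

A kernel density estimator needs a bandwidth, and the usual target is the one that minimizes mean integrated squared error. For sufficiently smooth densities this target can be estimated from $n$ observations with relative error of order $n^{-1/2}$. See Chiu (1991) and Hall, Sheather, Jones and Marron (1991).

Fan and Marron (1992) identified the smallest coefficient of $n^{-1/2}$ that a selector can achieve in the local minimax sense. Wu (1997) and Wu and Lin (2000) extended the bound to the estimation of density derivatives. The coefficient $B(f)$ is free of the kernel, of location and of scale, so it ranks shapes by their difficulty. It equals 1.300 for the normal density. Over the fifteen normal mixtures tabulated by Fan and Marron it runs from 1.286 to 25.587, the largest values going to densities with many small modes.

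Such a table suggests that the normal is close to the easiest case, and that modes make matters worse. It is natural to ask how small $B(f)$ can really be. Extremal densities have been studied for the size of the optimal bandwidth by Terrell (1990), and for the error of the density estimator by Wand and Devroye (1993). We know of no such result for the error of the bandwidth selector.

The answer reverses both impressions. The infimum of $B(f)$ is zero, and it can be approached only by letting the number of modes grow. We find the exact asymptotic trade-off between difficulty and number of modes, and the shape of all sequences of densities that achieve it.

The closest work on the analytic side is of two kinds. Benguria, Catto, Dolbeault and Monneau (2004) study a different scale invariant quotient, whose infimum is also approached by many repetitions of a periodic profile. Bernoulli monosplines are the extremal functions of optimal periodic quadrature, where zero counting is a basic tool; see Zhensykbaev (1981). We use that tool too. In our problem, however, periodicity is not assumed, and the constant is determined by how the period varies along the line.

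The results are stated and discussed in Section 2, and proved in Section 3.

## 2. Main results.

Fix an integer $r\ge2$. Let $\mathscr F_r$ be the class of densities on the line whose derivatives of orders $0,\dots,2r$ are continuous, bounded and integrable. For $f\in\mathscr F_r$ put $\theta_r(f)=\int (f^{(r)})^2$ and

$$
B_r^2(f)=\frac{4}{(2r+1)^2}\left(\frac{\int (f^{(2r)})^2f}{\theta_r^2(f)}-1\right). \tag{2.1}
$$

Then $B_2$ is the constant $B$ of Fan and Marron (1992). In general, when $f^{(r-2)}$ is estimated with a second order kernel, the optimal bandwidth is asymptotically proportional to $\theta_r^{-1/(2r+1)}$, and (2.1) is the information bound for the relative error in estimating that quantity.

Say that $f$ has *at most $m$ modes* if $f'$ changes sign at most $2m-1$ times. Let $\mathscr F_{r,m}$ consist of these members of $\mathscr F_r$, and let

$$
\beta_r(m)=\inf_{f\in\mathscr F_{r,m}}B_r(f).
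$$

The answer is expressed through the periodic function

$$
b(x)=2\sum_{k\ge1}\frac{1-\cos 2\pi kx}{(2\pi k)^{2r}} .
$$

On $[0,1]$, $b$ is a multiple of the Bernoulli polynomial of degree $2r$ with its constant term removed. Write

$$
a=\int_0^1 b,\qquad I_r=\frac1a\int_0^1\frac{(b')^2}{b}. \tag{2.2}
$$

Thus $p=a^{-1}b\,1_{[0,1]}$ is a density, and $I_r$ is its Fisher information for location. For $r=2$ it is the biweight density $p(x)=30x^2(1-x)^2$, and $I_2=40$.

**THEOREM 1.** *For every $r\ge2$,*

$$
\lim_{m\to\infty}m\,\beta_r(m)=\kappa_r,\qquad\text{where}\quad \kappa_r=\frac{4\pi r}{(2r+1)\sqrt{I_r}} . \tag{2.3}
$$

*In particular $\kappa_2=(2/5)^{3/2}\pi$. Moreover, there is a $c_r>0$ such that $B_r(f)\ge c_r/m$ for all $m\ge1$ and all $f\in\mathscr F_{r,m}$.*

So no density with a bounded number of modes is arbitrarily easy, but difficulty can be traded against modes. Since sample size enters through $B^2(f)/n$, the easiest densities with $m$ modes are, for large $m$, about $2.7m^2$ times easier than the normal. Table 1 gives some values of the constants.

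**TABLE 1.** *Constants in Theorem 1*

| $r$ | $p(x)$ is proportional to | $I_r$ | $\kappa_r$ |
|---|---|---|---|
| 2 | $x^2(1-x)^2$ | 40 | 0.795 |
| 3 | $x^2(1-x)^2(1+2x-2x^2)$ | 39.502 | 0.857 |
| $r\to\infty$ | $\sin^2\pi x$ | $4\pi^2$ | 1 |

The next theorem shows that there is essentially one way to attain (2.3). For a bounded interval $J$, let $p_J$ be the density $p$ transferred to $J$ by a change of location and scale.

**THEOREM 2.** *Suppose that $f_m\in\mathscr F_{r,m}$ and $mB_r(f_m)\to\kappa_r$. Then there are scales $s_m>0$, integers $N=N_m\le m$ with $N/m\to1$, and nonoverlapping intervals $J_1,\dots,J_N$, depending on $m$ and numbered from left to right, such that*

$$
\int\Bigl|f_m-\sum_{j=1}^N\frac2m\sin^2\Bigl(\frac{\pi j}m\Bigr)\,p_{J_j}\Bigr|\to0 \tag{2.4}
$$

*and*

$$
\max_{j\le N}\Bigl|\frac{|J_j|}{s_m}-\sin^{2/(2r+1)}\Bigl(\frac{\pi j}m\Bigr)\Bigr|\to0 . \tag{2.5}
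$$

In the classical case $r=2$, the easiest densities are therefore combs of biweight teeth. The teeth are tallest and widest in the middle, and the width of each is proportional to the fifth root of its mass.

**REMARK 1.** The biweight appears because $\tfrac52B(f)$ is the coefficient of variation of $f^{(4)}(X)$ when $X$ has density $f$, and the biweight has a constant fourth derivative on its support. A single biweight is not admissible, since its second derivative jumps at the endpoints. Two equal biweights placed side by side have matching second derivatives. Only the third derivative jumps, and it does so where no observations fall. The remaining cost is that of bringing the comb down to zero at its two ends.

**REMARK 2.** We do not determine $\beta_r(m)$ for fixed $m$, and the proof gives no numerical value for $c_r$. One cannot take $c_2=\kappa_2$. Indeed, Step 3 in the proof of Lemma 7, applied to the triweight density $\frac{35}{32}(1-x^2)_+^3$, gives $\beta_2(1)\le2/\sqrt{11}=0.603$. Hence the normal is far from easiest even among unimodal densities.

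**REMARK 3.** The constant $B_r(f)$ describes the limit $n\to\infty$ with $f$ fixed. The theorems concern that constant, and do not say how large $n$ must be before it takes effect for a comb with many teeth.

## 3. Proof.

The lower bound rests on a first integral of the equation $(-1)^rf^{(2r)}=1$. For a nearly optimal density, this integral varies slowly and plays the role of a local period. Lemmas 1–6 show that such a density looks almost everywhere like a rescaled copy of $b$. The problem then reduces to Wirtinger's inequality for a power of the local period. Lemma 7 supplies the matching construction.

Write $D=(-1)^rd^{2r}/dx^{2r}$, $I=I_r$ and $b_L(x)=L^{2r}b(x/L)$. A translate of $b_L$ is called a *comb* of period $L$. From the Fourier series,

$$
Db_L=1-L\sum_{k\in\mathbb Z}\delta_{kL},\qquad \int_0^1(b^{(r)})^2=a. \tag{3.1}
$$

Also $b\in C^{2r-2}$. By standard properties of Bernoulli polynomials, $b'$ vanishes only at integers and half-integers, and these zeros are simple.

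For a nonzero multiple $f\ge0$ of a member of $\mathscr F_r$, let

$$
V(f)=\frac{\int f\,\int f(Df)^2}{\left(\int f\,Df\right)^2}-1 .
$$

This is unchanged by rescaling either axis, and $B_r^2=4V/(2r+1)^2$ for densities. So (2.3) says that $m^2\inf V\to4r^2\pi^2/I$.

We need three facts about sign changes. For a distribution $v$ on an open interval, let $S(v)$ be the least $s$ such that $v$ is a limit of smooth functions with at most $s$ sign changes. Say that $v$ has a *knot of multiplicity at most $j$* at $z$ if, near $z$, it is a linear combination of $\delta_z,\dots,\delta_z^{(j-1)}$. Such a combination is a limit of combinations of $j$ disjoint narrow bumps.

**(S1)** By Rolle's theorem, $S(v)\le S(v')+1$. Hence a continuous function $F$ changes sign at most $S(DF)+2r$ times.

**(S2)** Suppose $F^{(k-1)}$ is absolutely continuous on a compact interval, in which $F$ has $Z$ isolated zeros, counted with multiplicities not exceeding $k$. By Rolle's theorem, $F^{(k)}$ changes sign at least $Z-k$ times. In particular, if $F\in C^r$ has $Z$ zeros in an open interval, counted with multiplicity and each of order at most $r$, then $Z\le S(DF)+2r$.

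**(S3)** Let $\psi\ne0$ be a compactly supported piecewise polynomial of degree at most $r-2$. Suppose the knots of $\psi^{(r-1)}$ have total multiplicity at most $K$. Then $K\ge r$, and $\psi$ changes sign at most $K-r$ times. This holds because $\psi$ is a combination of at most $K-r+1$ B-splines, and such expansions diminish variation [de Boor (1978), Chapters IX and XI].

The first lemma limits the singularities that can form at a zero. Its polynomial minorant is in the spirit of Karlin (1963).

**LEMMA 1.** *Let $F_\nu\ge0$ converge to $F$ in $C^r_{\rm loc}$. Let continuous functions $v_\nu$ converge to $v$ as distributions, with $F_\nu v_\nu^2\to0$ in $L_{1,\rm loc}$. Then $v=0$ on $\{F>0\}$. At a zero of $F$ of order $2j\le r$, $v$ has a knot of multiplicity at most $j$.*

**PROOF.** The first claim follows from the Cauchy–Schwarz inequality. For the second, place the zero at the origin. Choose $J=[-\delta,\delta]$ and $c>0$ so that $F_\nu^{(2j)}\ge(2j)!\,c$ on $J$ for large $\nu$.

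Among polynomials $q$ of degree less than $2j$ with $0\le q\le F_\nu$ on $J$, take one that maximizes $\int_Jq$. The function $F_\nu-q$ has at most $2j$ zeros in $J$, counted with multiplicity, and the interior ones have even multiplicity. Let $R_\nu$ be the monic polynomial with these zeros. It has constant sign on $J$, and $(F_\nu-q)/|R_\nu|$ extends to a positive continuous function there. If $\deg R_\nu<2j$, then $q+\varepsilon|R_\nu|$ contradicts maximality. So $\deg R_\nu=2j$, and the remainder formula for Hermite interpolation gives

$$
F_\nu\ge F_\nu-q\ge c|R_\nu|\quad\text{on }J .
$$

Since $F=O(x^{2j})$, it follows that $R_\nu\to x^{2j}$. For large $\nu$ all its roots are thus interior, and $R_\nu=P_\nu^2$ for polynomials $P_\nu\to x^j$. For any test function $\chi$ supported in $J$,

$$
\Bigl|\int\chi P_\nu v_\nu\Bigr|^2\le \frac1c\int\chi^2\int_JF_\nu v_\nu^2\to0 .
$$

Hence $x^jv=0$ near the origin. □

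The next estimate provides compactness. It is proved by the scaling method of Simon (1997). Let $[\,\cdot\,]$ denote the Hölder seminorm of exponent $1/4$.

**LEMMA 2.** *There is a constant $C$, depending only on $r$, such that every bounded $f\ge0$ with $2r$ bounded continuous derivatives satisfies*

$$
\max_{k\le r}\|f^{(k)}\|_\infty+[f^{(r)}]\le C\Bigl\{\|f\|_\infty+\sup_x\Bigl(\int_x^{x+1}f(Df)^2\Bigr)^{1/3}\Bigr\}.
$$

**PROOF.** By interpolation it is enough to bound $[f^{(r)}]$. If this fails, there are $f_\nu$ with $[f_\nu^{(r)}]=1$ for which the expression in braces tends to zero. Choose $x_\nu$ and $\rho_\nu>0$ with

$$
|f_\nu^{(r)}(x_\nu+\rho_\nu)-f_\nu^{(r)}(x_\nu)|\ge\tfrac12\rho_\nu^{1/4}.
$$

Interpolation gives $\|f_\nu^{(r)}\|_\infty\to0$, so $\rho_\nu\to0$. Put $F_\nu(x)=\rho_\nu^{-r-1/4}f_\nu(x_\nu+\rho_\nu x)$. This rescaling multiplies $\int f(Df)^2$ by $\rho_\nu^{r-7/4}$, so $F_\nu(DF_\nu)^2\to0$ in $L_{1,\rm loc}$.

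Let $Q_\nu$ be the Taylor polynomial of $F_\nu$ of degree $r$ at the origin. Along a subsequence, $F_\nu-Q_\nu\to h$ in $C^r_{\rm loc}$, where

$$
h^{(r)}\text{ is not constant},\qquad |h^{(r)}(x)|\le|x|^{1/4}. \tag{3.2}
$$

Also $DF_\nu\to Dh$. By (3.2), $h^{(r+1)}$ vanishes on any half-line on which $h$ is a polynomial. Passing to a further subsequence, there are two cases.

*Case 1: the coefficient norm $\|Q_\nu\|$ tends to infinity.* We may assume that $F_\nu/\|Q_\nu\|$ converges in $C^r_{\rm loc}$ to a nonzero polynomial $Q\ge0$ of degree at most $r$. Apply Lemma 1 to these functions, with $v_\nu=DF_\nu$. It shows that $Dh$ consists of knots of total multiplicity at most $r/2$. Then $h^{(r+1)}$ is nonzero and compactly supported, contrary to (S3).

*Case 2: $Q_\nu$ converges.* Then $F_\nu\to F\ge0$, and $F^{(r+1)}=h^{(r+1)}$. Call a point *flat* if $F,\dots,F^{(r)}$ all vanish there. Since $F^{(r)}$ is continuous and not constant, it is nonconstant on some component $J$ of the open set of nonflat points.

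The zeros of $F$ in $J$ are isolated and have even orders $2j_i\le r$. By Lemma 1, $DF$ consists in $J$ of knots of multiplicities at most $j_i$ at these zeros. On any relatively compact open subinterval, (S2) gives $2\sum j_i\le\sum j_i+2r$. Thus $K=\sum j_i$, summed over all of $J$, is finite.

Let $e\in\{0,1,2\}$ be the number of finite endpoints of $J$. They are flat, so $F1_J\in C^r$. The function $\psi=(F1_J)^{(r+1)}$ is a nonzero, compactly supported piecewise polynomial of degree at most $r-2$. The knots of $\psi^{(r-1)}$ have total multiplicity at most $K+e(r-1)$. On the other hand, $F$ has $2K+e(r+1)$ zeros in the closure of $J$, if each endpoint is counted $r+1$ times. Comparing (S2), for $k=r+1$, with (S3) gives

$$
2K+(e-1)(r+1)\le K+e(r-1)-r,
$$

that is, $K+2e\le1$. Hence $e=0$ and $K\le1$. But (S3) also requires $K\ge r$, a contradiction. □

Lemmas 3–6 concern a sequence $f_m\in\mathscr F_{r,m}$, possibly defined only along a subsequence, for which $m^2V(f_m)$ is bounded. The index $m$ is suppressed, all assertions are for large $m$, and $C,c$ denote positive constants independent of $m$. Rescale the two axes so that

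$$
\max f=1,\qquad \int f=\int f\,Df=M .
$$

Put $u=Df-1$ and $E=\int fu^2$, so that $V=E/M$. Define

$$
G=f+\tfrac12(f^{(r)})^2+\sum_{i=1}^{r-1}(-1)^if^{(r-i)}f^{(r+i)} .
$$

Then $G$ vanishes at infinity, and its derivative telescopes to

$$
G'=-f'u. \tag{3.3}
$$

Integrating by parts $i$ times in the $i$th term shows that, for test functions $\chi$,

$$
\int\chi G=\int\chi\Bigl\{f+\bigl(r-\tfrac12\bigr)(f^{(r)})^2\Bigr\}+\sum_{l=1}^{r-1}\alpha_l\int\chi^{(l)}f^{(r-l)}f^{(r)}, \tag{3.4}
$$

where the $\alpha_l$ depend only on $r$.

If $G$ is formed from $b_L$ instead of $f$, it is constant between consecutive zeros, by (3.3). Integration over a period and (3.1) show that the constant is $(r+\frac12)aL^{2r}$. Accordingly we define the *local period* $\ell(x)\ge0$ of $f$ by

$$
\max\{G(x),0\}=\bigl(r+\tfrac12\bigr)a\,\ell(x)^{2r}. \tag{3.5}
$$

**LEMMA 3.** *We have $M\le Cm$, $E\le C/m$, and*

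$$
\int_{\{f\le\tau\}}f\le C(m\tau+E),\qquad 0<\tau\le1. \tag{3.6}
$$

*The functions $f,\dots,f^{(r)}$ and the seminorm $[f^{(r)}]$ are uniformly bounded, and $(f')^2\le Cf$. Finally,*

$$
\sup|G|\le C(mE)^{1/2}\le C,\qquad |G(x)-G(x')|\le C(E|x-x'|)^{1/2}. \tag{3.7}
$$

**PROOF.** The set $\{\tau/2<f\le\tau\}$ is a union of at most $2m$ bounded intervals. On one of them, $J$, let $\chi$ be a fixed nonnegative bump rescaled to $J$. The identity $\int\chi=\int f\,D\chi-\int\chi u$ gives

$$
|J|\le C\tau|J|^{1-2r}+C\Bigl(|J|\int_Ju^2\Bigr)^{1/2}.
$$

Hence $|J|\le C\tau^{1/(2r)}+C\int_Ju^2$, and so $\int_Jf\le C\tau+C\int_Jfu^2$. Summing over the intervals and over the levels $\tau,\tau/2,\dots$ proves (3.6). The choice $\tau=1$ gives $M\le Cm+CVM$. Thus $M\le Cm$ and $E=VM\le C/m$.

Since $\int_x^{x+1}f(Df)^2\le2+2E$, Lemma 2 gives the uniform bounds. As $f\ge0$, we have $(f')^2\le2\|f''\|_\infty f\le Cf$. Interpreting ratios as zero where $f=0$, and integrating over each interval of monotonicity,

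$$
\int\frac{(f')^2}f\le C\int\frac{|f'|}{\sqrt f}\le Cm .
$$

Both parts of (3.7) now follow from (3.3) and the Cauchy–Schwarz inequality. □

By Lemma 3, for any points $x_m$, the pairs $(f_m(x_m+\cdot),G_m(x_m))$ have a subsequence converging in $C^r_{\rm loc}\times\mathbb R$. Call its limit $(F,\gamma)$ a *local limit*. By (3.7), $G_m(x_m+\cdot)\to\gamma$ locally uniformly. A diagonal argument shows that if $\Phi$ is a limit of translates of $F$, then $(\Phi,\gamma)$ is also a local limit.

**LEMMA 4.** *Let $(F,\gamma)$ be a local limit. If $F\equiv0$ then $\gamma=0$. Otherwise $\gamma>0$, and the zeros $z_i$ of $F$ are isolated, have even orders $2j_i\le r$, and are unbounded in both directions. Moreover, $DF-1$ consists of knots of multiplicities at most $j_i$ at the $z_i$.*

**PROOF.** Identity (3.4) holds with $F$ and $\gamma$ in place of $f$ and $G$. This proves the first claim.

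Suppose $\gamma\le0$. Take $\chi\ge0$ equal to one on $[-R,R]$, falling to zero in a fixed manner over the two adjacent unit intervals. The last sum in (3.4) is bounded in $R$, so $F$ is integrable. The uniform bounds and interpolation then imply that $F,\dots,F^{(r)}$ vanish at infinity. So that sum tends to zero as $R\to\infty$, and $F\equiv0$.

Now let $\gamma>0$. If $z$ were a flat point, we would have $F^{(r-l)}(x)=o(|x-z|^l)$ for $0\le l\le r$. Applying (3.4) to $\rho^{-1}\chi((x-z)/\rho)$ and letting $\rho\to0$ would give $\gamma=0$. Hence every zero has order at most $r$, and Lemma 1 applies with $v_\nu$ the translates of $u$. On a half-line free of zeros, $F$ would be a bounded polynomial of degree $2r$, which is impossible. □

The following rigidity property is the main step.

**LEMMA 5.** *Let $(F,\gamma)$ be a local limit with $\gamma=(r+\frac12)aL^{2r}>0$. If $t_\nu\to+\infty$ and $F(\cdot+t_\nu)\to\Phi$ in $C^r_{\rm loc}$, then $\Phi$ is a comb of period $L$.*

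**PROOF.** *Step 1.* On a bounded open interval we have $S(DF)\le\sum s_i$, summed over the zeros in the interval. Here $s_i=0$ if $j_i=1$ and the point mass of $DF$ at $z_i$ is nonnegative, and $s_i=j_i+1$ otherwise. By (S2), $\sum(2j_i-s_i)\le2r$. Every term is nonnegative, and it vanishes only when $j_i=1$ and the point mass is negative. Hence on some half-line $(x_0,\infty)$,

$$
DF=1-\sum w_i\delta_{z_i},\qquad w_i>0 .
$$

*Step 2.* Let $g$ be any comb having no zero in common with $F$. Call the intervals between consecutive zeros of $g$ *cells*, and consider only those in $(x_0,\infty)$. A cell is *occupied* if it contains a zero of $F$.

The difference $F-g$ is positive at the zeros of $g$ and negative at those of $F$. So it changes sign at least twice in an occupied cell. Call a cell *exceptional* if it is unoccupied and $F-g$ takes a negative value there, or if $F-g$ changes sign at least four times there.

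By (3.1), $D(F-g)$ consists of positive point masses at the zeros of $g$ and negative ones at the zeros of $F$. Take a run of consecutive cells, of which $k$ are occupied and $k'$ are exceptional. On a slightly larger open interval, $S(D(F-g))\le2k$. Then (S1) gives $2k+2k'\le2k+2r$. So $g$ has at most $r$ exceptional cells.

*Step 3.* Lemma 4 applies to $\Phi$. Let $z<z'$ be consecutive zeros of $\Phi$, and let $g_*$ be the comb with cell $(z,z')$. Suppose that $\Phi(x)\ne g_*(x)$ for some $x\in(z,z')$.

If $\Phi(x)<g_*(x)$, choose a comb $g_0$ with a cell compactly contained in $(z,z')$, so close to it that the cell contains $x$ and $\Phi(x)<g_0(x)$. Then $\Phi$ is positive on the closure of this cell. If $\Phi(x)>g_*(x)$, choose $g_0$ with a slightly larger cell containing $[z,z']$. Then $\Phi-g_0$ has signs $-,+,-$ at $z,x,z'$. In both cases the stated inequalities survive a small translation of $g_0$ and a small locally uniform change in $\Phi$.

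Pass to a subsequence along which $t_\nu$ converges, modulo the period of $g_0$, to some $t_*$. Put $g=g_0(\cdot-t_*-\sigma)$. Here $\sigma$ is small, and avoids the countably many values for which $g$ and $F$ share a zero. For all large $\nu$, $g(\cdot+t_\nu)$ is a small translate of $g_0$, while $F(\cdot+t_\nu)$ is close to $\Phi$. So the cell of $g$ containing $x+t_\nu$ is exceptional. This contradicts Step 2.

Thus $\Phi=g_*$ on $(z,z')$. Applying (3.4) with $\chi$ supported there gives $\gamma=(r+\frac12)a(z'-z)^{2r}$. So every such interval has length $L$. □

We now return to $f$. Where $\ell>0$, define

$$
\omega=\frac{(f')^2}{aI\,\ell^{2r-1}f}.
$$

By (2.2), this weight integrates to one over each period of a comb.

**LEMMA 6.** *There are numbers $\eta=\eta_m\to0$, finite unions of compact intervals $U\supset\{\ell\ge\eta\}$ on which $\ell>0$, and $N\le m$ nonoverlapping intervals $J_j=[z_j,z_j+L_j]\subset U$ with $L_j\le C$, having the following properties. Uniformly in $j$,*

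$$
\sup_{J_j}\bigl\{|f-b_{L_j}(\cdot-z_j)|+|\ell-L_j|\bigr\}=o(1),\qquad\int_{J_j}\omega=1+o(1). \tag{3.8}
$$

*Furthermore,*

$$
\int_{U\setminus\bigcup J_j}\omega=o(m),\qquad\int_{\mathbb R\setminus\bigcup J_j}f=o(m). \tag{3.9}
$$

**PROOF.** Fix $\delta>0$. It suffices to achieve, for all large $m$, $\eta\le\delta$ and errors of at most $\delta$ in (3.8) and $\delta m$ in (3.9). One can then let $\delta\to0$ slowly.

For each $\tau>0$ there is an $\eta>0$ such that $\{\ell<\eta\}\subset\{f\le\tau\}$ for large $m$. Otherwise some local limit would have $F(0)\ge\tau$ and $\gamma\le0$, contrary to Lemma 4. By (3.6), we can therefore fix $\eta\le\delta$ with

$$
\int_{\{\ell<\eta\}}f\le\delta m/2 . \tag{3.10}
$$

For large $m$, each point of $\{\ell\ge\eta/2\}$ lies within a distance $C_\eta$ of one of the at most $2m-1$ turning points of $f$. Otherwise some local limit with $\gamma>0$ would be monotone on the whole line, again contrary to Lemma 4. Hence

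$$
|\{\ell\ge\eta/2\}|\le 4C_\eta m . \tag{3.11}
$$

Let $0<\varepsilon<\eta/4$. Call $[z,z+L]$ an *$\varepsilon$-tooth* if, throughout this interval,

$$
|f-b_L(\cdot-z)|+|f'-b_L'(\cdot-z)|+|\ell-L|<\varepsilon .
$$

Call an interval *good* if it contains nonoverlapping $\varepsilon$-teeth covering all but a fraction $\varepsilon$ of its length. We claim that there is an $R_0$ such that, for large $m$, every $x$ with $\ell(x)\ge\eta$ is the left endpoint of a good interval of length between 1 and $R_0$.

If not, take counterexamples with $R_0\to\infty$ and $m\to\infty$, and pass to a local limit $(F,\gamma)$ at these points. It has $\gamma>0$, and $\ell$ converges locally uniformly to the corresponding $L$. By Lemma 5, on windows of any fixed length far to the right, $F$ is arbitrarily close in $C^1$ to a comb of period $L$. Hence some $[0,R]$ with $R\ge1$ is good for $F$, with $\varepsilon/2$ in place of $\varepsilon$ and the constant $L$ in place of $\ell$. It is then good for the approximating translates, a contradiction.

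Cover the compact set $\{\ell\ge\eta\}$ from left to right by such good intervals. Start each at the first point of the set that is not to the left of the end of the preceding interval. Let $U$ be their union, and let the $J_j$ be their teeth. By (3.7), $\ell\ge\eta/2$ on $U$ for large $m$. So $\eta/4\le L_j\le C$, and $\omega$ is bounded on $U$ by a constant depending on $\eta$ but not on $\varepsilon$. By (3.11), $|U\setminus\bigcup J_j|\le4C_\eta\varepsilon m$. With (3.10), this gives the bounds required in (3.9) when $\varepsilon$ is small.

As $\varepsilon\to0$, the ratio $(f')^2/f$ approaches that of the comb, uniformly away from the endpoints of each tooth. It is also bounded. This gives the bounds required in (3.8). Finally, for small $\varepsilon$, $f'$ is first positive and then negative at points of each tooth, so $N\le m$. □

The construction modulates the period of $b$ slowly, in the manner of Whitham (1965), and adds a first order correction.

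**LEMMA 7.** $\displaystyle\limsup_{m\to\infty}\ m^2\inf_{f\in\mathscr F_{r,m}}V(f)\le4r^2\pi^2/I .$

**PROOF.** *Step 1: the correction.* Put $A=r(2r+1)$. Let $w$ be smooth, odd and 1-periodic, with $\int_0^1b'w=0$, and let $q$ be the odd periodic solution of $Dq=w$. Then $q(0)=0$. By (3.1), $q'(0)=\int_0^1b'\,Dq=0$ as well. Let $v$ be the 1-periodic function with

$$
v(t)=w(t)+A\bigl(t-\tfrac12\bigr),\qquad0<t<1 .
$$

The function $w_*=-A\{b'/(Ib)+t-\frac12\}$ belongs to $L_2(b\,dt)$ and is odd about $\frac12$. It satisfies $\int_0^1b'w_*=-A(a-a)=0$. Since $w\mapsto\int_0^1b'w$ is continuous on $L_2(b\,dt)$, admissible functions $w$ approximate $w_*$ in that space. So, given $\varepsilon>0$, we may fix $w$ with

$$
\int_0^1bv^2\le(1+\varepsilon)\frac{A^2a}{I}. \tag{3.12}
$$

*Step 2: the modulated comb.* Let $k$ be a large fixed integer and $\mu=m+2k$. For $k\le t\le\mu-k$ set

$$
L(t)=\sin^{2/(2r+1)}(\pi t/\mu),\qquad \lambda=L'/L,\qquad d=\min(t,\mu-t).
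$$

Then $\lambda^{(i)}=O(d^{-i-1})$. Introduce $x$ by $dx=L\,dt$, and define

$$
f=L^{2r}(b+\lambda q),
$$

where $b$ and $q$ are evaluated at $t$.

We have $df/dt=L^{2r}(b'+e)$, where $e$ vanishes at the integers and $|e|+|e'|=O(1/k)$. For large $k$, the simplicity of the zeros of $b'$ shows that $f$ rises and then falls on each of the $m$ unit intervals, turning in the middle half. As $f$ vanishes at the integers, $f\ge0$.

Since $\partial_x(L^i\phi)=L^{i-1}(\partial_t+i\lambda)\phi$ for any function $\phi$, we find for noninteger $t$ that

$$
Df=(-1)^r(\partial_t+\lambda)(\partial_t+2\lambda)\cdots(\partial_t+2r\lambda)(b+\lambda q)=1+\lambda v+O(d^{-2}).
$$

Here we used $1+2+\dots+2r=A$, and $(-1)^rb^{(2r-1)}(t)=t-\frac12$ on $(0,1)$.

Multiply $f$ by a fixed smooth monotone cutoff in the first quarter of the first unit interval and the last quarter of the last, and extend it by zero. This creates no new mode. The result is compactly supported and of class $C^{2r-2}$. The distribution $Df$ is a bounded function $h$ plus finitely many point masses at zeros of $f$. The two cutoff regions have mass $O(\mu^{-2})$, and $h=O(1)$ on them.

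Now

$$
L^{2r+1}=\sin^2(\pi t/\mu),\qquad L^{2r+1}\lambda^2=\frac{4\pi^2\cos^2(\pi t/\mu)}{(2r+1)^2\mu^2}.
$$

Averaging over periods gives $\int f\,dx=\frac12a\mu(1+o(1))$ and

$$
\int f(h-1)^2dx=\frac{2\pi^2}{(2r+1)^2\mu}\int_0^1bv^2+O(\mu^{-2}\log\mu).
$$

Let $X$ have density proportional to $f$. By (3.12), $h(X)$ has mean $1+o(1)$ and variance at most $(1+\varepsilon+o(1))\,4r^2\pi^2/(Im^2)$.

*Step 3: smoothing.* Keep $m$ fixed, and let $f_\sigma=f*\varphi_\sigma$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Gaussian convolution does not increase the number of sign changes [Schoenberg (1950)]. So $f_\sigma$ is a multiple of a member of $\mathscr F_{r,m}$.

At a zero $z$ of $f$ we have $f_\sigma(x)\le C\{(x-z)^2+\sigma^2\}$, whence $\int f_\sigma(x)\varphi_\sigma^2(x-z)\,dx=O(\sigma)$. The point masses therefore disappear in the limit, and $\sqrt{f_\sigma}\,Df_\sigma\to\sqrt f\,h$ in $L_2$ as $\sigma\to0$. Also $\sqrt{f_\sigma}\to\sqrt f$ in $L_2$. So $V(f_\sigma)$ tends to the squared coefficient of variation of $h(X)$. As $\varepsilon$ was arbitrary, the lemma follows. □

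**PROOF OF THEOREM 1.** In view of Lemma 7, we need only bound $m^2V$ from below along a sequence for which it is bounded. Normalize as before Lemma 3.

At a maximum point of $f$ we have $G\ge c$, since otherwise some local limit would have $F(0)=1$ and $\gamma\le0$. By (3.7), $E\ge c/m$. Thus $M=E/V$ satisfies

$$
cm\le M\le Cm. \tag{3.13}
$$

With the objects of Lemma 6, put

$$
Y=\bigl(\ell^{r+1/2}-\eta^{r+1/2}\bigr)_+,\qquad t(x)=\int_{-\infty}^x\omega1_U,\qquad T=t(\infty).
$$

The function $Y$ is bounded and Lipschitz, and it vanishes off $U$. Where $Y>0$, (3.5) gives $G'=2ra\,\ell^{r-1/2}Y'$. Together with (3.3), this yields

$$
(Y')^2=\frac{I}{4r^2a}\,\omega fu^2 .
$$

Hence, for $x<x'$,

$$
|Y(x')-Y(x)|^2\le\frac{I}{4r^2a}\,\{t(x')-t(x)\}\int_x^{x'}fu^2 .
$$

It follows that $Y$ is an absolutely continuous function of $t\in[0,T]$, vanishing at both ends, with

$$
\int_0^T\Bigl(\frac{dY}{dt}\Bigr)^2dt\le\frac{IE}{4r^2a}. \tag{3.14}
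$$

By (3.8) and (3.9),

$$
T=N+o(m)\le m+o(m),\qquad a\int_0^TY^2\,dt=a\sum_jL_j^{2r+1}+o(m)=M+o(m). \tag{3.15}
$$

Wirtinger's inequality states that $\int_0^T(dY/dt)^2dt\ge\pi^2T^{-2}\int_0^TY^2dt$. Combining it with (3.13)–(3.15) gives

$$
V=\frac EM\ge\frac{4r^2\pi^2}{IT^2}(1+o(1))\ge\frac{4r^2\pi^2}{Im^2}(1+o(1)). \tag{3.16}
$$

This proves (2.3). Since $\beta_r(m)$ is nonincreasing and is positive for large $m$, it is positive for every $m$. Therefore $\inf_mm\beta_r(m)>0$. □

**PROOF OF THEOREM 2.** Normalize as above, and number the $J_j$ from left to right. Now $m^2V\to4r^2\pi^2/I$. So (3.15) and (3.16) force $T/m\to1$ and $N/m\to1$.

Regard $Y$ as a function of $t$, and put $W(s)=Y(Ts)$ for $0\le s\le1$. By (3.14) and (3.15),

$$
\int_0^1W^2=\frac{M}{am}+o(1),\qquad \frac{\int_0^1(W')^2}{\int_0^1W^2}\to\pi^2 .
$$

Let $A_m=(2M/(am))^{1/2}$, which is bounded away from zero and infinity by (3.13). Expand $W\ge0$ in a sine series. The last display shows that the terms after the first tend to zero in the Sobolev space $H^1$. Hence $W(s)-A_m\sin\pi s\to0$ uniformly.

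By (3.8) and (3.9), on $J_j$ we have $t=j+o(m)$ and $Y=L_j^{r+1/2}+o(1)$, uniformly in $j$. Therefore

$$
\max_{j\le N}\bigl|L_j^{r+1/2}-A_m\sin(\pi j/m)\bigr|\to0 .
$$

On undoing the normalization, this gives (2.5). It also gives, uniformly in $j$,

$$
\frac{aL_j^{2r+1}}{M}=\frac2m\sin^2\Bigl(\frac{\pi j}m\Bigr)+o(1/m).
$$

Finally, $b_{L_j}(\cdot-z_j)1_{J_j}=aL_j^{2r+1}p_{J_j}$. So (3.8) and (3.9) imply

$$
\int\Bigl|f-\sum_jaL_j^{2r+1}p_{J_j}\Bigr|=o(m).
$$

Dividing by $M$ and using (3.13) proves (2.4), because $L_1$ distance between densities is unchanged by a common change of scale. □
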